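\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\tn}{\theta_{\mathrm{narr}}}
\newcommand{\tw}{\theta_{\mathrm{wide}}}

\title{Gradient Descent Avoids Lifted Saddles of Deep Neural Networks,\\ Strict or Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network has many critical points whose output function is that of a narrower network. Some of these lifted critical points are saddles without a negative Hessian eigenvalue, so the stable manifold theorem does not say whether training can end there. We study tanh and sigmoid networks of any depth, on almost every sample set slightly larger than the parameter size of the narrower network. We prove that gradient descent from almost every initialization avoids all lifted saddles that are not collapsed. When samples outnumber parameters, almost every convergent run therefore ends at a local minimum or at a collapsed network. There is no such exception with one hidden layer, and with several outputs it consists of the constant functions. We also classify the sample-independent lifts of every irreducible network, show that the sample-dependent ones are generically strict saddles, and construct special samples for which a lifted saddle attracts an open set.
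\end{abstract}

\section{Introduction}

Gradient descent is commonly said to avoid saddles. The theorem behind this statement concerns \emph{strict} saddles, where the Hessian has a negative eigenvalue \cite{Lee}. Neural networks have other saddles, and perturbing the data does not remove them. By the Embedding Principle \cite{FA,EP}, a critical point of a narrow network gives a continuum of critical points of every wider one, and this continuum can contain saddles with positive semidefinite Hessian. A saddle of that kind may attract an open set, as the origin does for $t\mapsto t^3$.

Zhang, Zhang and Luo \cite{ZZL} divided the critical points lifted from a narrower network into sample-independent and sample-dependent ones. They showed that sample-dependent saddles exist once the sample size is large enough. They asked whether critical embeddings give all sample-independent lifts, what the sample-dependent lifts of deep networks look like, and how gradient dynamics behaves near these saddles. The last question is the one that matters for training, and it is our main subject. For tanh and sigmoid networks we prove the following.
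\begin{itemize}
\item[(a)] For almost every sample set of size slightly above the parameter size of the narrower network, gradient descent and gradient flow almost surely avoid all non-collapsed lifted saddles, strict or not (Theorem \ref{thm:avoid}). The trained network may be arbitrarily wide. If samples outnumber its parameters, all non-collapsed saddles are avoided (Corollary \ref{cor:global}).
\item[(b)] For the same samples, every sample-dependent lift of an irreducible critical point is a strict saddle. With two or more outputs this holds for every lift, so one extra neuron in any layer destroys every irreducible local minimum (Theorem \ref{thm:strict}).
\item[(c)] Every sample-independent lift of an irreducible network comes from an explicit critical embedding (Theorem \ref{thm:indep}). For these networks this proves the conjecture of \cite{ZZL}, which was made for one hidden layer, at every depth.
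\item[(d)] The restriction to almost every sample set is necessary. For special samples, one of the saddles found in \cite{ZZL} attracts an open set (Theorem \ref{thm:trap}).
\end{itemize}
We do not treat the collapsed networks of Definition \ref{def:collapsed}, and we do not claim that every run converges.

\section{Related Works}

\textbf{Embedding Principle.} Splitting a neuron produces a plateau of critical points \cite{FA}, and more general compatible embeddings were constructed in \cite{EP}. The type of a point on a plateau is governed by matrices formed from the residuals \cite{FA,FYMT,PS,Simsek,DLS}. In particular, splitting gives a saddle when a certain mixed derivative is non-zero \cite{FYMT,PS,Simsek}. We use the same mechanism. The new points are that the required non-vanishing holds at all critical points at once for generic samples, and that we cover every parameter with the given output function. For one hidden layer these parameters were described in \cite{ZZL2}.

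\textbf{Identifiability and generic samples.} Irreducible tanh networks are determined by their output function \cite{Fefferman,VB}, and their parameter derivatives are linearly independent \cite{GT}. We need a stronger independence statement, which we obtain by combining the pole arguments of these works with a theorem of Ax \cite{Ax}. The use of dimension counts and Sard's theorem to study critical points for generic samples goes back to Sontag \cite{Sontag}.

\textbf{Dynamics near saddles.} Strict saddles are avoided under very weak assumptions \cite{Lee,MB}, also by non-autonomous iterations \cite{MB2}. Reduced equations near a pair of merging neurons were solved in \cite{Wei}. Blow-up is a standard tool for degenerate gradient flows \cite{KMP}. It was applied to saddle avoidance in \cite{AHW}, assuming that the leading Taylor form has isolated critical points on a sphere. That assumption fails in general on a plateau. Our Lemma \ref{lem:dyn} is also a blow-up argument. It allows continua of saddles and of limit directions, and it applies in discrete time.

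\section{Preliminaries}

\subsection{Fully Connected Neural Networks}

A network with $L$ hidden layers has widths $m_0=d,m_1,\dots,m_L,m_{L+1}=D$. With $\sigma=\tanh$, it is given by
\[
h^{(0)}=x,\qquad z^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad H(\theta,\cdot)=z^{(L+1)}.
\]
Neurons $h^{(l)}_K$ are regarded as functions of $x$. Let $\cV_l$ be the real span of $1$ and the entries of $h^{(l-1)}$. Let $q_l=m_{l-1}+1$ be the number of incoming parameters of a neuron in layer $l$. The $\R^D$-valued functions $\delta^{(l)}_K=\partial H/\partial z^{(l)}_K$ are the standard basis vectors for $l=L+1$ and satisfy
\begin{equation}\label{eq:back}
\delta^{(l)}_K=\sigma'(z^{(l)}_K)\sum_J W^{(l+1)}_{JK}\delta^{(l+1)}_J .
\end{equation}
The \emph{tangent space} $T_\theta$, spanned by the parameter derivatives of $H$, is the sum of the spaces $\delta^{(l)}_K\cV_l$. The output is unchanged by permutations of hidden neurons and by \emph{sign changes}, which negate all incoming and outgoing parameters of a hidden neuron.

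We compare a narrower network, with widths $m_l$ and $N$ parameters, to a wider one, with hidden widths $m_l'\ge m_l$ and $N'$ parameters. Primes and lower-case indices refer to the wider network, and we drop layer superscripts when they are clear. Layer $l$ is \emph{widened} if $m_l'>m_l$. Put
\[
\kappa=1+\max\{q_l:\ l\text{ is widened}\},\qquad \max\emptyset=0 .
\]

\begin{asmp}\label{as:width}
The wider network has $m_l'\ge2$ for $2\le l\le L$.
\end{asmp}

\begin{defn}[irreducible parameter]
A parameter is irreducible if no hidden neuron is constant, no two neurons of a hidden layer agree up to sign, and every hidden neuron has a non-zero outgoing weight. All widths must be positive, except that $m_1=0$ is allowed when $L=1$.
\end{defn}

By deleting and merging neurons, any parameter can be reduced to an irreducible one with the same output, provided that $L=1$ or the output is non-constant.

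\begin{defn}[collapsed parameter]\label{def:collapsed}
A parameter is collapsed if $L\ge2$ and either its output function is constant, or $D=1$ and its output function can be represented with a single neuron in layer $L$.
\end{defn}

\begin{remark}
All results also hold for tanh networks without biases, the architecture of \cite{ZZL}. One omits $1$ from $\cV_l$ and sets $q_l=m_{l-1}$; constant neurons are then zero. They hold for sigmoid networks with biases as well. These differ from tanh networks by an invertible linear change of parameters, and our dynamical arguments work for any inner product on parameter space.
\end{remark}

\subsection{Loss Function and Gradient Dynamics}

For samples $S=(x_i,y_i)_{i=1}^n$ let $R(\theta)=\sum_i\ell(H(\theta,x_i),y_i)$, where $\ell(p,y)=\psi(p)-p\cdot y$ up to a function of $y$. We allow the squared loss, $\psi(p)=|p|^2/2$, and the cross-entropy, $\psi(p)=\log(1+\sum_je^{p_j})$, with soft labels in the open simplex. ``Almost every'' refers to Lebesgue measure. Write
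\[
e_i=\nabla\psi(H(\theta,x_i))-y_i,\qquad \langle e,g\rangle=\sum_ie_i\cdot g(x_i).
\]
Then $\theta$ is critical if and only if $e\perp T_\theta$. A \emph{saddle} is a critical point that is not a local minimum. It is \emph{strict} if its Hessian has a negative eigenvalue.

\begin{defn}[lifts, following \cite{ZZL}]
The parameter $\tw$ is lifted from $\tn$ if the two have the same output function. The lift is sample-independent if $\tw$ is critical for every sample set for which $\tn$ is critical. Any other lifted critical point is sample-dependent.
\end{defn}

A \emph{run} is a sequence $\theta_{t+1}=G(\theta_t)$ in the wider network. Here $G$ is either the gradient descent map $\theta\mapsto\theta-\eta\nabla R(\theta)$ or the time-$\eta$ map of gradient flow, with $\eta>0$.

\begin{asmp}\label{as:step}
For gradient descent, $\det(I-\eta\nabla^2R)$ is not identically zero, and we consider only limits $\theta_\infty$ with $\eta\nabla^2R(\theta_\infty)\prec2I$.
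\end{asmp}

The first condition excludes at most finitely many $\eta$. The second is the usual stability condition on the step size. Nothing is assumed for gradient flow.

\section{Lifted Critical Points and Their Basins}

\subsection{Sample Independent Lifted Critical Points}

\begin{thm}[classification of sample-independent lifts]\label{thm:indep}
Let $\tn$ be irreducible. Then $\tw$ is a sample-independent lift of $\tn$ if and only if the following holds after sign changes. Each neuron $k$ of layer $l$ has a label $\pi(k)\in\{0,1,\dots,m_l\}$ and a weight $\alpha_k\in\R$, with $\pi(k)=k$ and $\alpha_k=1$ in the input and output layers, such that:
\begin{itemize}
\item[(i)] in layers $1,\dots,L+1$, we have $z_k'=z_{\pi(k)}$ if $\pi(k)\ne0$, and $z_k'$ is constant if $\pi(k)=0$;
\item[(ii)] $\alpha_k=0$ if $\pi(k)=0$, and $\sum_{\pi(k)=K}\alpha_k=1$ for $K\ne0$; moreover, for every hidden neuron $k$ and every label $J\neq0$ of the next layer,
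\[
\sum_{\pi(j)=J}\alpha_jW'_{jk}=\alpha_kW_{J\pi(k)},\qquad\text{where }W_{J0}=0 .
\]
\end{itemize}
Every such $\tw$ is the image of $\tn$ under a critical embedding, that is, an injective affine map that preserves the output, the spaces $\cV_l$ and criticality.
\end{thm}

\begin{remark}
These are forward and backward compatibility conditions of the kind introduced in \cite{EP}. The content of the theorem is that they are necessary. The additional lifts found in \cite{ZZL} start from a reducible parameter with zero output.
\end{remark}

\subsection{Sample Dependent Lifted Critical Points}

\begin{thm}[strict saddles]\label{thm:strict}
Let $n\ge N+\kappa$. For almost every sample set, the following holds for every irreducible $\tn$ and every critical point $\tw$ lifted from it. If $\tw$ is not a strict saddle, then each of its hidden neurons equals a neuron of $\tn$ up to sign, and $m_{l+1}=1$ for every widened layer $l$. In particular:
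\begin{itemize}
\item[(a)] if $\tw$ is sample-dependent, it is a strict saddle;
\item[(b)] if $D\ge2$ and some layer is widened, $\tw$ is a strict saddle.
\end{itemize}
\end{thm}

\begin{remark}
The threshold does not grow with the wider network. For $D=1$ it is optimal up to the term $\kappa$. Indeed, for $n\le N$ the narrower network interpolates an open set of samples, because $\dim T_{\tn}=N$, and then all lifts are global minima.
\end{remark}

The idea is that a redundant neuron can be moved without changing the output. If the Hessian is positive semidefinite, the gradient must vanish to first order along this motion. This puts more conditions on the residuals than there are free parameters.

\subsection{Avoidance of Saddles}

We now state the main result.

\begin{thm}[lifted saddles are avoided]\label{thm:avoid}
Let $n\ge N+\kappa$. For almost every sample set, every $\eta$ as in Assumption \ref{as:step}, and almost every initialization, the following holds. If the run converges to a non-collapsed point lifted from an irreducible parameter of the narrower network, then the limit is a local minimum and the convergence is geometric.
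\end{thm}

\begin{cor}[convergence to local minima]\label{cor:global}
Let $n>N'$. For almost every sample set and almost every initialization, a convergent run ends at a local minimum or at a collapsed parameter. In particular:
\begin{itemize}
\item[(a)] if $L=1$, almost every gradient flow trajectory converges to a local minimum or tends to infinity;
\item[(b)] if $D\ge2$, the same holds at any depth for almost every trajectory whose loss falls below that of the best constant function.
\end{itemize}
\end{cor}

\begin{remark}
Non-strict saddles do occur here for an open set of samples. Let $D=1$ and take labels close to the predictions of an irreducible network, so that it has a non-degenerate local minimum. Add a copy of a last-layer neuron with outgoing weight zero. The Hessian is positive semidefinite by \eqref{eq:hess}, and the point is generically a saddle by \eqref{eq:exp}.
\end{remark}

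The proof shows that a run converging to such a saddle approaches it at rate $O(1/t)$. After magnifying by the factor $t$, the run converges again, and the flat directions of the plateau force its new limit to be unstable. The last result shows that genericity of the samples cannot be dropped.

\begin{thm}[an attracting lifted saddle]\label{thm:trap}
Let $L=D=1$ with the squared loss, and let $d=1$ with biases or $d=2$ without. There are samples and a strict local minimum of the one-neuron network with the following property. Adding a suitable second neuron with outgoing weight zero gives a saddle that attracts an open set under gradient flow.
\end{thm}

All proofs are in the Appendix.

\section{Illustration}

Lift a critical point $(\bar a,\bar w)$ of $a\tanh(wx)$ to the point $(\bar a,\bar w,0,w_2)$ of a two-neuron network, as in the example of \cite{ZZL}. Put $\varphi(w)=\sum_ie_i\tanh(wx_i)$. The lift is critical when $\varphi(w_2)=0$. The $(a_2,w_2)$ block of its Hessian has determinant $-\varphi'(w_2)^2$, so a simple zero of $\varphi$ gives a strict saddle. For generic samples the only multiple zeros are $\pm\bar w$.

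Near $w_2=\bar w$ the leading term in the flat directions is a multiple of $P(a,u)=au^2$, where $a=a_2$ and $u=w_2-\bar w$. The gradient flow of $P$ conserves $2a^2-u^2$. Only the two half-lines $u=\pm\sqrt2\,a$, $a>0$, flow to the origin. Networks have no such exact conservation law, but the conclusion can also be seen in another way. The variable $U=t\,(a,u)$ satisfies
\[
\frac{dU}{d\log t}=U-\nabla P(U),
\]
and it tends to $(1/2,\pm1/\sqrt2)$ along the half-lines. The linearization $I-\nabla^2P$ there has eigenvalues $2$ and $-1$. A positive eigenvalue had to appear, because $\partial_a^2P=0$. Lemma \ref{lem:dyn} extends this observation.

\section{Conclusion and Discussion}

For generic samples, lifted saddles that are not collapsed attract only a null set, although they are persistent and can be non-strict. Sample-dependent lifts are strict saddles, and a lifted local minimum that is not collapsed can only arise by splitting last-layer neurons of a scalar-output network.

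Three questions remain. First, we do not know whether collapsed saddles are avoided. Their leading Taylor terms can have high order, and the inequality behind the rate $O(1/t)$ can fail there. Second, when $n\le N'$ we say nothing about limits whose irreducible form has more than $n-\kappa$ parameters. Third, our independence lemma is specific to tanh and sigmoid. The dimension count and the dynamical lemma are not, so other activations mainly require a description of the linear relations among their neurons.

\appendix
\section{Appendix}

We write $A\lesssim B$ for $A\le CB$ with a constant $C$. Besides Sard's theorem, we use the following known results.
\begin{itemize}
\item[(F1)] If analytic functions $u_1,\dots,u_r$ on $\R^d$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+\operatorname{rank}(\partial u_i/\partial x_j)$ over $\mathbb C$ \cite{Ax}.
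\item[(F2)] The real field with $\exp$ is o-minimal \cite{Wilkie}. For sets definable in it, projections do not raise dimension, a set with fibers of dimension at most $a$ over a base of dimension $b$ has dimension at most $a+b$, and a set of less than full dimension is null \cite{vdD}.
\item[(F3)] An analytic $f$ satisfies $|f-f(\theta^*)|^\gamma\lesssim|\nabla f|$ near any $\theta^*$, for some $\gamma\in[1/2,1)$. A gradient trajectory that has an accumulation point converges \cite{Loj}.
\item[(F4)] Let $G$ be a $C^1$ map under which preimages of null sets are null. Then only a null set of orbits converge to fixed points where $DG$ has an eigenvalue of modulus greater than $1$ \cite{Lee,MB}.
\end{itemize}
Our maps $G$ are analytic with Jacobian determinant not identically zero, so preimages of null sets are null.

\subsection{Preparing Lemmas}

Let $\cH_0$ be the set of coordinate functions on $\R^d$. Let $\cH_l$ consist of all non-constant functions $\tanh z$, where $z$ is a real linear combination of $1$ and elements of $\cH_{l-1}$. It contains every non-constant neuron in layer $l$ of every network. Let $\F_l$ be the field generated over $\mathbb C$ by $\cH_0\cup\dots\cup\cH_l$.

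\begin{lemma}[independence of neurons and their powers]\label{lem:ind}
Let $l\ge1$, and let $h_1,\dots,h_r\in\cH_l$ be distinct up to sign. Then $1$ and the powers $h_j^p$, $p\ge1$, are linearly independent over $\F_{l-1}$.
\end{lemma}
\begin{proof}
We use induction on $l$. Let $Z_j$ be the real span of $\cH_{j-1}$, and let $\mathcal B_j$ be a $\mathbb Q$-basis of $Z_j$. For $2\le j\le l$ the induction hypothesis gives $Z_j\cap\F_{j-2}=0$. Hence the sum $\R+Z_1+\dots+Z_l$ is direct.

Each element of $\F_{j-1}$, and so of $Z_j$, is algebraic over the field generated by $x$ and the $e^u$ with $u\in\mathcal B_1\cup\dots\cup\mathcal B_{j-1}$. Thus any finite subset of $\mathcal B_1\cup\dots\cup\mathcal B_l$ lies in a finite subset $U$ that has Jacobian rank $d$ and whose elements are algebraic over $\mathbb C(x,e^U)$. By (F1), the $d+|U|$ generators of this field are algebraically independent. It follows that the $e^u$, $u\in\mathcal B_l$, are algebraically independent over $\F_{l-1}$.

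Suppose $c+\sum_jp_j(h_j)=0$, where $c\in\F_{l-1}$ and the $p_j$ are non-zero polynomials over $\F_{l-1}$ without constant term. Write $h_j=\tanh(\nu_j\cdot u+b_j)$. Here $u=(u_a)$ lists finitely many elements of $\mathcal B_l$ divided by a common integer, and the $\nu_j$ are non-zero integer vectors. The relation is then an identity of rational functions in the independent variables $e^{2u_a}$.

Evaluate its coefficients at a point where all are defined and the non-zero ones do not vanish. Then substitute $e^{2\omega_at}$ for $e^{2u_a}$. Choose the real vector $\omega$ so that the numbers $\lambda_j=\nu_j\cdot\omega$ are non-zero and the pairs $(\lambda_j,b_j)$ are distinct up to sign. We obtain
\[
c+\sum_jp_j(\tanh(\lambda_jt+b_j))=0,\qquad t\in\mathbb C,
\]
with non-constant complex polynomials $p_j$. Choose $j$ with $|\lambda_j|$ largest. Its term has a pole at $t=(\mathrm i\pi/2-b_j)/\lambda_j$. The term of another index $k$ has a pole there only if $(\lambda_k,b_k)=\pm(\lambda_j,b_j)$. This is a contradiction.
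\end{proof}

The equality $\dim T=N$ in the next lemma is the full rank theorem of \cite{GT}.

\begin{lemma}[tangent space]\label{lem:tan}
Let $\theta$ be irreducible and $T=T_\theta$. Then $\dim T=N$. Let $1\le l\le L$, let $K$ and $J$ index layers $l$ and $l+1$, let $g\in\F_{l-1}$, and let $c,c_J$ be real.
\begin{itemize}
\item[(a)] If $h\in\cH_l$ differs from every $\pm h_K$ and $\delta_J\,(ch+(1-h^2)g)\in T$, then $c=0$ and $g=0$.
\item[(b)] If $g$ is non-constant and $\sum_Jc_J\delta_Jg\in T$, then all $c_J$ vanish.
\item[(c)] If $g\ne0$ and $\sum_Jc_J\delta_J\sigma'(z_K)g\in T$, then $(c_J)_J$ is a multiple of $(W_{JK})_J$.
\item[(d)] If $\delta_J\sigma''(z_K)g\in T$, then $g=0$.
\end{itemize}
\end{lemma}
\begin{proof}
A parameter direction $(\dot W,\dot b)$ produces variations $\dot z^{(r)}$ with entries in $\F_{r-1}$, and
\begin{equation}\label{eq:var}
\dot z^{(r+1)}_J=\dot b_J+\sum_K\dot W_{JK}h^{(r)}_K+\sum_KW_{JK}\bigl(1-(h_K^{(r)})^2\bigr)\dot z^{(r)}_K .
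\end{equation}
No column of $W^{(r+1)}$ is zero. By Lemma \ref{lem:ind}, the coefficients of the squares show that $\dot z^{(r+1)}=0$ implies $\dot z^{(r)}=0$. So $\dot H=0$ forces all $\dot z^{(r)}$ to vanish, and then $(\dot W,\dot b)=0$. Hence $\dim T=N$.

Now suppose $\sum_J\delta_J\zeta_J=\dot H$ with $\zeta_J\in\F_l$. Replace $\dot z^{(l+1)}$ by $\dot z^{(l+1)}-\zeta$ and continue the recursion \eqref{eq:var}. The result at the output is $\dot H-\sum_J\delta_J\zeta_J=0$. The same descent gives $\zeta=\dot z^{(l+1)}$. Thus $\zeta_J$ equals the right side of \eqref{eq:var} for $r=l$, and we may compare coefficients over $\F_{l-1}$.

For (a), compare those of $h$ and $h^2$. For (b), those of $h_K^2$ give $\dot z_K=0$, and then $c_Jg=\dot b_J$. For (c), those of $h_K^2$ give $c_Jg=W_{JK}\dot z_K$. For (d), compare those of $h_K^3$, using $\sigma''=2\sigma^3-2\sigma$.
\end{proof}

Let $\tw$ be lifted from an irreducible $\tn$. After sign changes in $\tw$, we assume that in each hidden layer any two neurons of the two networks that agree up to sign are equal. Let $C_K=\{k:z_k'=z_K\}$ be the set of \emph{copies} of a hidden neuron $K$. A \emph{class} is a maximal set of equal non-constant neurons in a hidden layer of $\tw$. In the input and output layers, the classes are the singletons $C_K=\{K\}$.

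\begin{lemma}[copies]\label{lem:copy}
Every $C_K$ is non-empty, and $\sum_{k\in C_K}\delta_k'=\delta_K$ in layers $1,\dots,L+1$. Consequently $T_{\tn}\subseteq T_{\tw}$, so $\tn$ is critical whenever $\tw$ is.
\end{lemma}
\begin{proof}
For a class $C$ with common function $h_C$ and a neuron $j$ of the next layer, put $\omega_{jC}=\sum_{k\in C}W'_{jk}$. Then
\begin{equation}\label{eq:class}
z_j'=\beta_j+\sum_C\omega_{jC}h_C ,
\end{equation}
where $\beta_j$ collects the bias and the constant neurons. By Lemma \ref{lem:ind}, the function $z_j'$ determines $\beta_j$ and all $\omega_{jC}$. So these numbers agree for all $j$ in a class, and $\omega_{jC}=0$ when $z_j'$ is constant.

For $j\in C_J$, comparison with $z_J$ shows that $C_K\ne\emptyset$ whenever $W_{JK}\ne0$. It also shows that $\omega_{jC}=W_{JK}$ if $C=C_K$, and $\omega_{jC}=0$ for all other classes. Downward induction proves that every $C_K$ is non-empty. Finally, \eqref{eq:back} gives
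\[
\sum_{k\in C}\delta'_k=(1-h_C^2)\sum_j\omega_{jC}\delta_j'.
\]
Group the indices $j$ into classes. By downward induction this sum is $\delta_K$ if $C=C_K$, and zero for all other classes.
\end{proof}

\begin{lemma}[dimension count]\label{lem:count}
Let $\omega$ range over a definable set of dimension at most $p$. Let a network parameter $\theta_\omega$ and an $r$-dimensional space $\cW_\omega$ of analytic maps $\R^d\to\R^D$ depend definably on $\omega$. Let $e_\omega$ be the residual of $\theta_\omega$, and let $n\ge r$. For almost every sample set:
\begin{itemize}
\item[(a)] if $p<r$, no $\omega$ satisfies $e_\omega\perp\cW_\omega$;
\item[(b)] if $p<n$, evaluation at $x_1,\dots,x_n$ is injective on $\cW_\omega$ whenever $e_\omega\perp\cW_\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\omega$. Let $\cW^i$ be the subspace of $\cW_\omega$ vanishing at $x_1,\dots,x_i$, and let $j=\dim\cW^n$. For given inputs, $e_\omega\perp\cW_\omega$ imposes $r-j$ independent affine conditions on the labels. So the sample sets satisfying it with $j=0$ have codimension at least $r$.

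If $j\ge1$, then $\cW^i=\cW^{i-1}$ for at least $n-r+j$ indices $i$. For each of them, $x_i$ lies in the common zero set of $\cW^{i-1}\ne0$. This set depends only on the earlier inputs and has dimension at most $d-1$. So these sample sets have codimension at least $(n-r+j)+(r-j)=n$. By (F2), the union over $\omega$ lowers each codimension by at most $p$.
\end{proof}

When $D=1$, write $z_K^{(L)}=w_K\cdot\hat h$ with $\hat h=(h^{(L-1)},1)$, and define a bilinear form on $\R^{q_L}$ by
\[
B_K(u,u')=\bigl\langle e,\sigma''(z_K^{(L)})(u\cdot\hat h)(u'\cdot\hat h)\bigr\rangle .
\]
Up to a factor, this is the splitting matrix of \cite{FA}.

\begin{lemma}[generic samples]\label{lem:gen}
Let $n\ge N+\kappa$. For almost every sample set, each irreducible critical point of the narrower network has the following properties. Here $l$ is any widened layer, $K$ and $J$ are any indices in layers $l$ and $l+1$, and $g_0=h_1^{(l-1)}$.
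\begin{itemize}
\item[(G0)] Its Hessian is non-degenerate.
\item[(G1)] No non-constant $z\in\cV_l$ other than the $\pm z_K$ satisfies both $e\perp\delta_J\sigma(z)$ and $e\perp\delta_J\sigma'(z)\cV_l$.
\item[(G2)] $\langle e,\delta_Jg_0\rangle\ne0$.
\item[(G3)] $\langle e,\delta_J\sigma'(z_K)g_0\rangle\ne0$ if $W_{J'K}\ne0$ for some $J'\ne J$.
\item[(G4)] If $D=1$ and $l=L$, then $B_K$ is non-degenerate.
\end{itemize}
\end{lemma}
\begin{proof}
If one of (G1)--(G4) fails at a critical point $\theta$, then $e\perp T_\theta+X$, where $X$ is given below.
\[
\begin{array}{c|c|c|c|c}
&\omega&X&p&r\\ \hline
\text{(G1)}&(\theta,z)&\R\delta_J\sigma(z)+\delta_J\sigma'(z)\cV_l&N+q_l&N+q_l+1\\
\text{(G2)}&\theta&\R\delta_Jg_0&N&N+1\\
\text{(G3)}&\theta&\R\delta_J\sigma'(z_K)g_0&N&N+1\\
\text{(G4)}&(\theta,u),\ |u|=1&\sigma''(z_K)(u\cdot\hat h)\cV_L&N+q_L-1&N+q_L
\end{array}
\]
The values $r=\dim(T_\theta+X)$ follow from parts (a)--(d) of Lemma \ref{lem:tan}, in this order. In each row $p<r\le n$, so Lemma \ref{lem:count}(a) applies.

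For (G0), apply Lemma \ref{lem:count}(b) to $T_\theta$. For almost every $S$, the Jacobian of $\theta\mapsto(H(\theta,x_i))_i$ is injective at all irreducible critical points. On the open set of pairs $(\theta,S)$ where it is injective, the map $(\theta,S)\mapsto\nabla R(\theta)$ has surjective derivative in the labels. By the parametric form of Sard's theorem, its zeros in $\theta$ are non-degenerate for almost every $S$.
\end{proof}

Suppose now that $D=1$ and only layer $L$ is widened. Denote the incoming and outgoing parameters of its neurons by $(w_K,A_K)$ in $\tn$ and by $(w_k',a_k)$ in the wider network. Given a surjection $\pi$ from the wide to the narrow neurons of that layer, the \emph{plateau} $\Pi$ is the affine space defined by
\[
w_k'=w_{\pi(k)},\qquad\sum_{\pi(k)=K}a_k=A_K,
\]
with all other parameters equal to those of $\tn$. Its points have the same output and tangent space as $\tn$.

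\begin{lemma}[geometry near a plateau]\label{lem:plateau}
Let $\tn$ be an irreducible critical point satisfying (G0) and (G4). Let $\theta^*\in\Pi$, and let $I$ be the set of $k$ with $a_k=0$ at $\theta^*$.
\begin{itemize}
\item[(a)] The kernel of $\nabla^2R(\theta^*)$ is spanned by the directions of $\Pi$ and those of $w_k'$, $k\in I$.
\item[(b)] $|R-R(\theta^*)|^{2/3}\lesssim|\nabla R|$ near $\theta^*$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $\theta$ near $\theta^*$, merge the neurons in each $\pi^{-1}(K)$ into one, with outgoing weight $\sum a_k$ and incoming parameter $\bar w_K=\sum a_kw_k'/\sum a_k$. Call the result $\bar\theta$, and put $u_k=w_k'-\bar w_{\pi(k)}$. Since $\sum a_ku_k=0$ in each group,
\[
H(\theta,\cdot)=H(\bar\theta,\cdot)+\tfrac12\sum_ka_k\sigma''(\bar w_{\pi(k)}\cdot\hat h)(u_k\cdot\hat h)^2+O(|u|^3).
\]
As $\tn$ is critical, the Hessian form at $\theta^*$ is therefore
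\begin{equation}\label{eq:hess}
\nabla^2R(\tn)(d\bar\theta,d\bar\theta)+\sum_{k\notin I}a_kB_{\pi(k)}(du_k,du_k).
\end{equation}
The linear map $(d\bar\theta,(du_k)_{k\notin I})$ has the space in (a) as its kernel. Its image is cut out by the constraints $\sum a_k\,du_k=0$, one for each group. Within a group, the form $\sum_{k\notin I}a_kB_K(du_k,du_k)$ is non-degenerate, and so is its restriction $A_KB_K$ to the diagonal. The constraint defines the orthogonal complement of the diagonal for this form. So \eqref{eq:hess} is non-degenerate on the image, which proves (a).

(b) Since $A_K\ne0$, each group has a member outside $I$. Choose one and call it the leader. For $k\in I$, now let $u_k$ be $w_k'$ minus the incoming parameter of its leader. Delete the neurons of $I$, add their outgoing weights to their leaders, and call the result $\vartheta$. Then $(\vartheta,(a_k,u_k)_{k\in I})$ are linear coordinates. Write $\vartheta=(s,v)$, where $v=0$ is the plateau of this smaller network. By (a), the function $\hat f=R(\vartheta)-R(\theta^*)$ satisfies $|\hat f|\lesssim|v|^2$ and $|v|\lesssim|\partial_v\hat f|$.

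Put $p=(a_ku_k)_{k\in I}$. The difference $H(\theta,x_i)-H(\vartheta,x_i)$ is a combination of the entries of $p$ with analytic coefficients. Expanding the loss in this difference and then in $v$ gives
\begin{equation}\label{eq:exp}
f:=R-R(\theta^*)=\hat f(s,v)+\sum_{k\in I}a_k\varphi_k(u_k)+\mathcal E .
\end{equation}
Here $\varphi_k(u)=\langle e,\sigma((w_{\pi(k)}+u)\cdot\hat h)-\sigma(w_{\pi(k)}\cdot\hat h)\rangle$, with $e$ and $\hat h$ taken at $\tn$. The remainder $\mathcal E$ is a combination of products $v_ip_j$ and $p_ip_j$ with analytic coefficients.

By criticality and (G4), $|\varphi_k(u)|\lesssim|u|^2$ and $|u|\lesssim|\nabla\varphi_k(u)|$. Differentiating \eqref{eq:exp} in $v$, in $u_k$ and in $a_k$ gives, as $\theta\to\theta^*$,
\[
|v|\lesssim|\nabla f|+|p|,\qquad |p|\lesssim|\nabla f|+o(|v|+|p|),\qquad|\varphi_k|\lesssim|\nabla f|+|v|+|p| .
\]
So $|v|$, $|p|$ and $|\varphi_k|$ are all $O(|\nabla f|)$. Then $(a_k\varphi_k)^2\lesssim|p|^2|\varphi_k|\lesssim|\nabla f|^3$, and the other terms of \eqref{eq:exp} are $O(|\nabla f|^2)$.
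\end{proof}

The next lemma does not refer to networks.

\begin{lemma}[null basins inside a critical subspace]\label{lem:dyn}
Let $f$ be analytic and bounded below, and let $G$ be its gradient descent map or time-$\eta$ flow map, subject to Assumption \ref{as:step}. Let $\Pi$ be an affine space of critical points on which $f=0$. Let $\Sigma$ be a relatively open subset of a proper affine subspace of $\Pi$. Suppose that $\ker\nabla^2f$ is the same space at all points of $\Sigma$, and that $|f|^{2/3}\lesssim|\nabla f|$ near each of them. Then only a null set of runs converge to points of $\Sigma$.
\end{lemma}
\begin{proof}
By (F4), it suffices to consider limits with positive semidefinite Hessian.

\emph{Step 1: normal form.} Choose orthogonal coordinates $(s,u,v)$, with $s$ along $\Sigma$ and $(s,u)$ along the kernel, and with $u=v=0$ on $\Sigma$. Put $\rho=|(u,v)|$. Then
\[
f=\tfrac12v^{\mathsf T}A(s)v+P_s(u)+O(|v|\rho^2+\rho^4),
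\]
where $A(s)$ is invertible and $P_s$ is a cubic form. The image $(s^+,u^+,v^+)$ under $G$ satisfies
\begin{equation}\label{eq:nf}
s^+=s+O(\rho^2),\quad u^+=u-\eta\nabla P_s(u)+O(|v|\rho+\rho^3),\quad v^+=\Gamma(s)v+O(\rho^2).
\end{equation}
For gradient descent this is immediate, with $\Gamma=I-\eta A$. For the flow it follows by integrating over $[0,\eta]$, with $\Gamma=e^{-\eta A}$. At the limits considered, $\|\Gamma\|<1$. The remainders are analytic, and the bounds say which monomials in $(u,v)$ are missing from them. So the bounds may be differentiated.

\emph{Step 2: rate.} Let $\theta_t\to\theta^*=(s^*,0,0)$ and $f_t=f(\theta_t)$. Near $\theta^*$ we have $f-f\circ G\gtrsim|\nabla f|^2$ and $|G(\theta)-\theta|\lesssim|\nabla f|$. This follows from Assumption \ref{as:step} for descent, and from Gr\"onwall's inequality for the flow. So $f_t$ eventually decreases to $0$, and the hypothesis gives
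\[
f_t-f_{t+1}\gtrsim f_t^{4/3},\qquad f_t^{1/3}-f_{t+1}^{1/3}\gtrsim|\theta_{t+1}-\theta_t| .
\]
Hence $f_t=O(t^{-3})$ and $|\theta_t-\theta^*|=O(1/t)$. The last equation of \eqref{eq:nf} then gives $v_t=O(t^{-2})$.

\emph{Step 3: the rescaled run converges.} Put $U_t=tu_t$ and $V_t=t^{3/2}v_t$. Then $V_t\to0$, the sequence $U_t$ is bounded, and
\[
U_{t+1}=U_t-t^{-1}\nabla E(U_t)+O(t^{-2}),\qquad E(U)=\eta P_{s^*}(U)-\tfrac12|U|^2 .
\]
Let $g_t=|\nabla E(U_t)|$ and $E_t=E(U_t)+C/t$. If $C$ is large, then $E_t-E_{t+1}\ge(g_t^2+t^{-1})/t$ for large $t$. So $E_t$ decreases to a limit $E_\infty$. Apply (F3) on a finite cover of the set of accumulation points of $U_t$. This gives $(E_t-E_\infty)^\gamma\lesssim g_t+t^{-1/2}$ for some $\gamma\in[1/2,1)$. By concavity,
\[
(E_t-E_\infty)^{1-\gamma}-(E_{t+1}-E_\infty)^{1-\gamma}\gtrsim g_t/t .
\]
Thus $\sum g_t/t<\infty$, and $(s_t,U_t,V_t)$ converges to a point $X^*=(s^*,U^*,0)$.

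\emph{Step 4: an unstable direction.} Take a unit vector $\xi$ parallel to $\Pi$ and orthogonal to $\Sigma$. It lies in the $u$-space. Since $\nabla f(s^*,\lambda\xi,0)=0$ for all $\lambda$, we have $\nabla P_{s^*}(\xi)=0$. As $P_{s^*}$ is cubic,
\[
\xi^{\mathsf T}\nabla^2P_{s^*}(U^*)\xi=2U^*\cdot\nabla P_{s^*}(\xi)=0 .
\]
So the symmetric matrix $M=I-\eta\nabla^2P_{s^*}(U^*)$ has largest eigenvalue $\mu\ge1$. Choose $\mu'\in[0,\mu)$ that bounds its other eigenvalues from above.

\emph{Step 5: an invariant cone.} By \eqref{eq:nf}, the map from time $t$ to time $t+1$ in the variables $(s,U,V)$ has, near $X^*$, the derivative
\[
\begin{pmatrix}
I+O(t^{-2})&O(t^{-2})&O(t^{-2})\\
O(t^{-1})&I+t^{-1}\bigl(I-\eta\nabla^2P_s(U)\bigr)+O(t^{-3/2})&O(t^{-3/2})\\
O(|V|+t^{-1/2})&O(t^{-1/2})&\Gamma(s)+O(t^{-1})
\end{pmatrix}.
\]
Let $(\Delta s,\Delta U,\Delta V)$ be the difference of two runs. Let $a$ be the norm of the component of $\Delta U$ in the top eigenspace of $M$. Let $b$ be the maximum of $\Lambda|\Delta s|$, $|\Delta V|$ and the norm of the remaining component of $\Delta U$, for a constant $\Lambda\ge1$.

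Fix $0<\varepsilon<(\mu-\mu')/2$. First choose $\Lambda$ so large that the entry $O(t^{-1})$ is at most $\varepsilon\Lambda/(2t)$. Then choose a small closed ball $\mathcal U$ around $X^*$, and a large $t_0$. If both runs lie in $\mathcal U$ at a time $t\ge t_0$ and $a\ge b$, integrating the derivative along the segment between them gives
\[
a^+\ge\Bigl(1+\frac{\mu-\varepsilon}t\Bigr)a,\qquad b^+\le\Bigl(1+\frac{\mu'+\varepsilon}t\Bigr)a .
\]
So $a\ge b$ persists while the runs stay in $\mathcal U$, and $a\to\infty$ unless $a=0$.

For $t\ge t_0$, consider the closed set of states at time $t$ whose runs stay in $\mathcal U$ from then on. We have shown that it meets each line parallel to a top eigenvector of $M$ at most once. By Fubini's theorem it is null, and so is the corresponding set of initializations. The interiors of countably many balls $\mathcal U$ cover all possible points $X^*$. By Step 3, each run in question eventually stays in one of them.
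\end{proof}

\subsection{Proof of Results}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Write $T=T_{\tn}$. A lift is sample-independent if and only if $T_{\tw}\subseteq T$. Sufficiency is clear. Conversely, let $g\in T_{\tw}\setminus T$, and choose inputs at which evaluation is injective on $T+\R g$. There is an arbitrarily small $e$ with $e\perp T$ and $\langle e,g\rangle\ne0$, and it is the residual for suitable labels.

Suppose that $\delta_j'=\alpha_j\delta_{\pi(j)}$ throughout layer $l+1$, with $\delta_0=0$. This holds in the output layer. By \eqref{eq:back}, in layer $l$ we have
\begin{equation}\label{eq:c}
\delta_k'=\sigma'(z_k')\sum_Jc_{Jk}\delta_J,\qquad c_{Jk}=\sum_{\pi(j)=J}\alpha_jW'_{jk}.
\end{equation}
If (i) and (ii) hold, downward induction gives $\delta'_k=\alpha_k\delta_{\pi(k)}$ in all layers. Since $\cV_l'=\cV_l$, we get $T_{\tw}\subseteq T$. This direction does not use irreducibility.

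Now let $\tw$ be a lift with $T_{\tw}\subseteq T$. By Lemma \ref{lem:copy}, $\delta_Jh_k'\in T$. So by Lemma \ref{lem:tan}(a), every hidden neuron is a copy or is constant. This defines $\pi$ and proves (i). We define $\alpha$ by downward induction, using \eqref{eq:c} and $\delta_k'h_1^{(l-1)}\in T$. If $k$ is constant, Lemma \ref{lem:tan}(b) gives $c_{Jk}=0$ for all $J$, and we set $\alpha_k=0$. If $k$ is a copy of $K$, Lemma \ref{lem:tan}(c) gives a number $\alpha_k$ with $c_{Jk}=\alpha_kW_{JK}$. In both cases $\delta'_k=\alpha_k\delta_{\pi(k)}$. Since $\delta_K\neq0$, Lemma \ref{lem:copy} gives $\sum_{\pi(k)=K}\alpha_k=1$. This proves (ii).

It remains to construct the embedding. Given an increment $(\Delta W,\Delta b)$ of $\tn$, add $\alpha_k\Delta W_{\pi(j)\pi(k)}$ to $W'_{jk}$ and $\Delta b_{\pi(j)}$ to $b_j'$, whenever the labels involved are non-zero. This map is affine and injective. By \eqref{eq:class} and $\sum_{\pi(k)=K}\alpha_k=1$, the new pair again satisfies (i) and (ii). So the map preserves the output, the spaces $\cV_l$ and criticality. Undoing the sign changes keeps these properties.
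\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
Take samples as in Lemma \ref{lem:gen}. By Lemma \ref{lem:copy}, $\tn$ is critical. Suppose $\nabla^2R(\tw)\succeq0$. If the output is constant along a line $\theta(s)=\tw+sv$, then the Hessian form vanishes on $v$. So $v$ lies in its kernel, that is,
\begin{equation}\label{eq:line}
\tfrac{d}{ds}\nabla R(\theta(s))\big|_{s=0}=0 .
\end{equation}

\emph{Constant and repeated neurons.} Let neuron $k$ of layer $l$ be constant, or be one of two copies $k,k'$ of a neuron $K$. In either case $l$ is widened. Fix $J$ and add $s$ to $W'_{jk}$ for all $j\in C_J$. Compensate in $b_j'$ in the first case and in $W'_{jk'}$ in the second. No pre-activation changes. By \eqref{eq:back} and Lemma \ref{lem:copy}, $\delta_k'$ changes by $s\sigma'(z_k')\delta_J$. So \eqref{eq:line} gives
\[
\langle e,\delta_J\sigma'(z_k')h_1^{(l-1)}\rangle=0\quad\text{for all }J .
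\]
In the first case this contradicts (G2). In the second it contradicts (G3), unless $m_{l+1}=1$.

\emph{Other neurons.} Suppose some hidden neuron $k$ is not a copy, and choose it in the lowest possible layer $l$. Then $l$ is widened, and $z=z_k'$ is a non-constant element of $\cV_l$ different from all $\pm z_K$. Fix $g\in\cV_l$ and add $sg$ to the pre-activation of every neuron in the class of $k$. This defines a line $\theta(s)$.

By \eqref{eq:class} and upward induction, the neurons of each class remain equal along this line. Copies, including the outputs, do not change, because they have $\omega_{jC}=0$ for every class $C$ that does not consist of copies. For small $s$ no new coincidences among neurons arise, so Lemma \ref{lem:copy} holds at $\theta(s)$ with the same sets $C_J$. Therefore
\[
\sum_{j\in C_J}\frac{\partial R}{\partial W'_{jk}}(\theta(s))=\langle e,\delta_J\sigma(z+sg)\rangle .
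\]
By criticality and \eqref{eq:line}, this function and its derivative vanish at $s=0$, for every $g$. This contradicts (G1).

So all hidden neurons are copies. A widened layer then contains a repeated copy, which forces $m_{l+1}=1$.

For (a), we check condition (ii) of Theorem \ref{thm:indep} from the top down. In a layer that is not widened, take $\alpha_k=1$. In a widened layer there is only one $J$, and we take $\alpha_k=\sum_j\alpha_jW'_{jk}/W_{1\pi(k)}$. In both cases (ii) follows from $\omega_{jC_K}=W_{\pi(j)K}$. So $\tw$ is sample-independent. For (b), the highest widened layer has $m_{l+1}=m'_{l+1}\ge2$ by Assumption \ref{as:width} and $D\ge2$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avoid}]
Take samples as in Lemma \ref{lem:gen}. By (F4), we may assume that the limit $\theta^*$ has positive semidefinite Hessian, so Theorem \ref{thm:strict} applies to it.

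No layer $l<L$ is widened. Otherwise take the highest such layer. Then $m_{l+1}=1$, and Assumption \ref{as:width} forces $l+1=L$ with layer $L$ widened. This gives $D=m_L=1$, so $\theta^*$ is collapsed, contrary to assumption.

If layer $L$ is not widened either, then $\theta^*$ equals $\tn$ up to symmetries, and it is a non-degenerate local minimum by (G0). Otherwise $D=1$ and, up to symmetries, $\theta^*$ lies on a plateau $\Pi$. By (G0) irreducible critical points are isolated, so there are countably many plateaus. For a non-empty index set $I$, let
\[
\Sigma_I=\{\theta\in\Pi:\ a_k=0\text{ exactly for }k\in I\}.
\]
If $\Sigma_I$ is non-empty, it is relatively open in a proper affine subspace of $\Pi$. Lemma \ref{lem:plateau} verifies the remaining hypotheses of Lemma \ref{lem:dyn}. So only a null set of runs converge to the union of all $\Sigma_I$.

For the other runs, all $a_k$ are non-zero at $\theta^*$. By Lemma \ref{lem:plateau}(a), the Hessian is positive definite transversally to $\Pi$, at $\theta^*$ and at nearby points of $\Pi$. So $\theta^*$ is a local minimum.

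In both cases $f=R-R(\theta^*)$ satisfies $0\le f\lesssim|\nabla f|^2$ near $\theta^*$. As in Step 2 of Lemma \ref{lem:dyn}, this gives $f_t-f_{t+1}\gtrsim f_t$ and $|\theta_t-\theta^*|\lesssim f_t^{1/2}$. So the convergence is geometric.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
A non-collapsed limit is lifted from an irreducible parameter of one of finitely many architectures, possibly the trained one. Widening layer $l$ adds at least $q_l$ parameters, so each of them satisfies $N+\kappa\le N'+1\le n$. Apply Theorem \ref{thm:avoid} to each. Parts (a) and (b) follow from (F3) and the monotonicity of the loss along the flow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
\emph{Step 1: the samples.} A neuron is $\sigma(w\cdot\hat x)$ with $w\in\R^2$, where $\hat x=(x,1)$ or $\hat x=x$. Fix $w_1^*,w_2^*$ giving non-constant neurons that are distinct up to sign. We have $\partial_w^\alpha\sigma(w\cdot\hat x)=\hat x^\alpha\sigma^{(|\alpha|)}(w\cdot\hat x)$, and $\sigma^{(j)}$ is a polynomial of degree $j+1$ in $\sigma$. By Lemma \ref{lem:ind}, the function $1$ and these derivatives at $w_1^*,w_2^*$ with $|\alpha|\le4$ are linearly independent. Choose inputs on which they remain independent.

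Let $\Phi(w)=(\sigma(w\cdot\hat x_i))_i$, centered if there is an output bias, and put $\Phi_*=\Phi(w_1^*)$. We can choose $e$ with $\sum e_i=0$ so that $\varphi(w)=e\cdot\Phi(w)$ has any prescribed $4$-jets at $w_1^*$ and $w_2^*$. We require both $1$-jets to vanish, and set $y_i=\sigma(w_1^*\cdot\hat x_i)-e_i$. Then $\theta^*=(1,w_1^*,0,w_2^*)$, with zero output bias, is critical.

\emph{Step 2: a quartic model.} The best one-neuron fit with incoming parameter $w_1$ has residual $e+r(w_1)$ and loss $R_1(w_1)$, where
\[
r=\frac{\Phi\cdot\Phi_*-\varphi}{|\Phi|^2}\,\Phi-\Phi_*,\qquad R_1=\text{const}-\frac{(\Phi\cdot\Phi_*-\varphi)^2}{2|\Phi|^2}.
\]
So the Taylor terms of $R_1$ of orders $2$ to $4$ at $w_1^*$ can be prescribed freely, and those of order at most $j$ determine the $j$-jet of $\varphi$. Minimizing the two-neuron loss over the output layer gives
\[
R_1(w_1)-\beta\chi^2,\qquad\chi=\varphi(w_2)+r(w_1)\cdot\Phi(w_2),\qquad\beta=\tfrac12\operatorname{dist}(\Phi(w_2),\R\Phi(w_1))^{-2}.
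\]

The differential $dr(w_1^*)$ is the part of $d\Phi(w_1^*)$ orthogonal to $\Phi_*$. It is non-zero and does not depend on $e$. The linear form $dr(w_1^*)\cdot\Phi(w_2)$ is analytic in $w_2$ and has non-zero derivative at $w_2=w_1^*$. After moving $w_2^*$ slightly, before choosing $e$, we may assume that the form is non-zero at $w_2^*$. Take linear coordinates $(\zeta,v)$ for $w_1-w_1^*$ in which it equals $v$, and put $u=w_2-w_2^*$. Let $\beta_*=\beta(w_1^*,w_2^*)$, fix $M>\beta_*$, and prescribe
\[
\varphi(w_2)=|u|^2+O(|u|^3),\qquad R_1=\text{const}+M\tilde v^2+C\zeta^4+O(|(\zeta,v)|^5),\qquad\tilde v=v-\lambda\zeta^2 .
\]
For $C>0$ the one-neuron network has a strict local minimum. The $2$-jet of $r$ does not depend on $\lambda$ or $C$. So we can choose $\lambda$ such that, for some $u_0\in\R^2$,
\[
\chi=\tilde v+Q+\dots,\qquad Q=|u-\zeta u_0|^2-\zeta^2 .
\]
The omitted terms have order at least three, or are quadratic and divisible by $\tilde v$.

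Minimizing over $v$ leaves $\text{const}+P(p)+O(|p|^5)$, where $p=(\zeta,u)$, $P=C\zeta^4-cQ^2$ and $c=M\beta_*/(M-\beta_*)$. With $C=c+\varepsilon$,
\[
P=\varepsilon\zeta^4+c\,|u-\zeta u_0|^2\bigl(2\zeta^2-|u-\zeta u_0|^2\bigr).
\]
Since $P(0,u)<0$ for $u\ne0$, the point $\theta^*$ is a saddle.

\emph{Step 3: a trapping region.} Move $\theta^*$ to the origin and put $f=R-R(\theta^*)$. Write $\theta=\vartheta(p)+\xi$, where $\vartheta(p)$ is the minimizer just described and $\xi$ lies in the space of eliminated variables. The Hessian is positive definite on that space. Hence $f-f(\vartheta(p))\asymp|\xi|^2$ and $|\nabla f|\gtrsim|\xi|$. At fixed $\xi$ we also have $\partial_pf=dP(p)+O(|p|^4+|\xi|^2)$.

Use the Euclidean norm $\|p\|=|d\vartheta(0)p|$, which does not depend on $\varepsilon$. For $\varepsilon=0$, the restriction of $P$ to its unit sphere has a non-degenerate local minimum in the direction $(1,u_0)$. For small $\varepsilon>0$ it has one nearby, with value $\gamma_0>0$. Choose a compact neighborhood $\mathcal N$ of this minimum that contains no other critical point, and on which $P>\gamma_0$ at all other points. Choose $\gamma$ with $\gamma_0<\gamma<\min_{\partial\mathcal N}P$. For small $r_0$ let
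\[
\Omega=\{\theta:\ |\theta|<r_0,\ p\ne0,\ p/\|p\|\in\mathcal N,\ f\le\gamma|\theta|^4\}.
\]
On $\Omega$ we have $\xi=O(\|p\|^2)$, so $|\theta|=(1+o(1))\|p\|$ as $r_0\to0$. It follows that $f\ge\gamma_0|\theta|^4/2$ and $p/\|p\|\notin\partial\mathcal N$ on $\Omega$.

We claim that $|\nabla f|>4\gamma|\theta|^3$ at the points of $\Omega$ where $f=\gamma|\theta|^4$. This is clear if $|\xi|\ge\|p\|^{5/2}$. Otherwise $P(p/\|p\|)=\gamma+o(1)$. At $p/\|p\|$ the radial derivative of $P$ is then $4\gamma+o(1)$, and its tangential derivative is bounded away from zero. This proves the claim. At these points the flow satisfies
\[
\tfrac d{dt}\bigl(f-\gamma|\theta|^4\bigr)\le-|\nabla f|^2+4\gamma|\theta|^3|\nabla f|<0 .
\]

The interior points of $\Omega$ with $f<\gamma_0r_0^4/4$ form a non-empty open set. A trajectory starting there cannot leave $\Omega$ through $f=\gamma|\theta|^4$ or through $\partial\mathcal N$. It cannot reach $|\theta|=r_0$, because $f$ decreases, and it cannot reach the equilibrium $0$ in finite time. By (F3) it converges to a critical point, and $f=0$ there if $r_0$ is small. Since $f\ge\gamma_0|\theta|^4/2$ on $\Omega$, the limit is $\theta^*$.
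\end{proof}

\end{document}
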